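# A Second-Moment Proof of the Rate of Convergence for Nonparametric Covariance Function Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Yuan (2010) proposed a regularized estimator of the covariance function from $n$ curves, each observed with noise at $m$ random locations. Their main theorem gives the rate $(\log n/nm)^{2\alpha/(2\alpha+1)}+1/n$. We derive this rate from one algebraic identity, one elementary variance lemma and a sum over eigenvalues. No concentration inequality, interpolation norm or contraction argument is needed. The proof covers every $\alpha>1/2$, every sampling frequency, every design density bounded away from zero, and a mean estimated from the same data. We require the mean estimate to have stochastically bounded norm in the underlying Hilbert space. We show that the spline estimate adopted by Cai and Yuan has this property, and that their statement fails for unrestricted mean estimates.

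**Key words:** Conditioning, covariance function, convergence rate, functional data analysis, reproducing kernel Hilbert space, U-statistic.

## 1 Introduction

Most methods for functional and longitudinal data start from an estimate of the covariance function. When the curves are seen only at scattered points, the accuracy of that estimate depends on both the number of curves and the number of points per curve.

Let $X$ be a random function on a compact set $\mathcal T\subset\mathbb R$, with mean $\mu_0$ and covariance function $C_0$. The data are

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m, \tag{1}$$

where $m\ge2$ may depend on $n$ in any way. The curves $X_i$ are independent copies of $X$, the locations $T_{ij}$ are i.i.d., and the errors $\varepsilon_{ij}$ are i.i.d. with mean zero and variance $\sigma_0^2$. The three families are independent. We write $N=nm$.

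Cai and Yuan (2010, Theorem 4) showed that penalized least squares in a tensor product reproducing kernel Hilbert space (RKHS) estimates $C_0$ at nearly the univariate rate. Their proof linearizes the estimator and expands the variance of the linear term over quadruples of locations. It then absorbs the remainder by a contraction in a scale of interpolation norms.

Later work has enlarged the class of estimators. Wong and Zhang (2019) and Wang, Wong and Zhang (2022) treat spectral penalties by empirical process methods. Caponera et al. (2022) carry the method to the sphere. Terada and Yara (2026) obtain an oracle inequality for sub-Gaussian data from a Talagrand-type inequality and localization. Closest to the present setting, Gupta and Sriperumbudur (2026) analyze general spectral regularization under source conditions and improve the logarithmic factor when $m$ grows. They take the design to be uniform and estimate the mean on a separate subsample.

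Our purpose is to give a short proof of the original theorem. The idea is to condition twice. Given the *curves*, the target is their sample covariance function, and disjoint pairs of observations are independent. This bounds the linear term with no expansion of fourth moments. Given the *locations*, the remainder is a fixed Hilbert–Schmidt operator applied to an average over independent curves. This bounds the remainder without ever comparing the empirical norm with the $L_2$ norm.

The individual tools are known. The operator form of the normal equation and the use of an effective dimension come from kernel ridge regression (Smale and Zhou, 2007; Caponnetto and De Vito, 2007). Lin, Guo and Zhou (2017) combine resolvent identities with Hilbert–Schmidt second moments. Conditioning on the design is standard there as well; see Zhang, Duchi and Wainwright (2015) and the elementary analysis of Mourtada and Rosasco (2022). Averaging over disjoint pairs is due to Hoeffding (1963). Versions of it are used for covariance estimation by Wang, Wong and Zhang (2022) and, together with a conditioning argument, by Terada and Yara (2026). Our contribution is to show that the two conditionings together reduce the whole theorem to second moments.

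Section 2 describes the estimator. Section 3 states the theorem and examines the condition on the mean. Section 4 comments on the argument, which is given in full in Section 5. The Appendix verifies the condition on the mean for smoothing splines and is not used in the proof of the theorem.

## 2 Methodology

### 2.1 The tensor product space

Let $K$ be a Mercer kernel on $\mathcal T$, that is, a continuous, symmetric, positive semidefinite function. Denote by $\rho_1\ge\rho_2\ge\cdots$ the eigenvalues of its integral operator on $L_2(\mathcal T)$, and by $\mathcal H$ its RKHS, which is separable. Put $K_t=K(\cdot,t)$ and $\kappa=\max_tK(t,t)$. The tensor product $\mathcal G=\mathcal H\otimes\mathcal H$ is the RKHS of $K\otimes K$, so $g(s,t)=\langle g,K_s\otimes K_t\rangle$ for $g\in\mathcal G$.

A norm without subscript is the norm of the Hilbert space at hand, or the operator norm. The $L_2$ and Hilbert–Schmidt norms are always marked. We write $xy^*$ for the operator $z\mapsto\langle y,z\rangle x$, whose Hilbert–Schmidt norm is $\|x\|\|y\|$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite.

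### 2.2 The estimate and its normal equation

Let "ave" denote the average over the $nm(m-1)$ triples $e=(i,j,k)$ with $j\ne k$. Given a mean estimate $\hat\mu$, the estimator of Cai and Yuan, with the loss normalized as in their equation (14), is

$$\hat C_\lambda=\operatorname*{argmin}_{C\in\mathcal G}\Big\{\operatorname{ave}\big([Y_{ij}-\hat\mu(T_{ij})][Y_{ik}-\hat\mu(T_{ik})]-C(T_{ij},T_{ik})\big)^2+\lambda\|C\|^2\Big\}.$$

Set $\Phi_e=K_{T_{ij}}\otimes K_{T_{ik}}$ and

$$\hat\Sigma=\operatorname{ave}\Phi_e\Phi_e^*,\qquad \Sigma=\mathbb E\hat\Sigma,\qquad b(f)=\operatorname{ave}\,[Y_{ij}-f(T_{ij})][Y_{ik}-f(T_{ik})]\,\Phi_e .$$

The criterion is a strictly convex quadratic, and its minimizer solves

$$(\hat\Sigma+\lambda)\hat C_\lambda=b(\hat\mu). \tag{2}$$

## 3 Rates of Convergence

Fix $\alpha>1/2$ and a Mercer kernel with $\rho_k=O(k^{-2\alpha})$. Let $\mathcal P$ be the set of laws of $X$ such that

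(a) $X\in\mathcal H$ almost surely and $\mathbb E\|X\|_{\mathcal H}^2\le M_0$;

(b) $\mathbb EX^4(t)\le c_0[\mathbb EX^2(t)]^2$ for all $t\in\mathcal T$.

This contains the class $\mathcal P(\alpha;M_0,c_0)$ of Cai and Yuan, who also assume a fourth-moment inequality for all linear functionals of $X$.

Throughout, $O_p$ is uniform over the class. That is, $W=O_p(a)$ means

$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\mathcal L(X)\in\mathcal P}P(|W|>Aa)=0.$$

Everything below remains valid if $\mathcal P$ is replaced by a subclass in both hypotheses and conclusions. Write

$$r_{nm}=\Big(\frac{\log n}{nm}\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac1n .$$

**Theorem 1** *Suppose that $\mathbb E\varepsilon^4<\infty$ and that the locations have a density bounded below by $p_0>0$ on $\mathcal T$. Let $\hat\mu$, which may depend on the data in any way, satisfy*

$$\|\hat\mu-\mu_0\|_{L_2}^2=O_p(r_{nm}), \tag{3}$$

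$$\|\hat\mu\|_{\mathcal H}=O_p(1). \tag{4}$$

*If $\lambda\asymp(\log n/nm)^{2\alpha/(2\alpha+1)}$, then*

$$\|\hat C_\lambda-C_0\|_{L_2}^2=O_p(r_{nm}).$$

Both conditions hold for $\hat\mu=\mu_0$, the case for which Cai and Yuan write out their proof. For an estimated mean their statement lists only (3). Some further condition is unavoidable, because $\hat C_\lambda$ uses $\hat\mu$ only at the design points and (3) says nothing about those values.

**Remark 1** To see this, take any estimate satisfying (3) and any $h\in\mathcal H$ with $\|h\otimes h-C_0\|_{L_2}>0$. The design points are almost surely distinct, so we may redefine $\hat\mu(T_{ij})=Y_{ij}-h(T_{ij})$. This leaves (3) intact. But $\hat C_\lambda$ is now the estimate computed from noiseless observations of the process $\pm h$, with a fair random sign and known mean zero. By Theorem 1 it converges to $h\otimes h$, so it is inconsistent.

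The mean estimate that Cai and Yuan adopt is the pooled smoothing spline studied in Cai and Yuan (2011). For that estimate, (4) is not an additional assumption.

**Proposition 2** *Let $\hat\mu$ minimize $N^{-1}\sum_{i,j}(Y_{ij}-g(T_{ij}))^2+\nu Q(g)$ over $g\in\mathcal H$, where $\nu\ge c_1N^{-2\alpha/(2\alpha+1)}$ for some $c_1>0$. Suppose that either*

*(i) $\alpha\le N$ is an integer, $\mathcal H$ is the Sobolev space $\mathcal W_2^\alpha([0,1])$ and $Q(g)=\int(g^{(\alpha)})^2$; or*

*(ii) $Q(g)=\|g\|_{\mathcal H}^2$ and the design density is bounded above.*

*Then $\mathbb EQ(\hat\mu)$ is bounded uniformly in $n$, $m$ and $\mathcal P$. In particular, (3) implies (4).*

Moreover, for any kernel and design, any estimate satisfying (3) can be smoothed so that it satisfies both conditions. Let $\tilde\mu$ minimize $\|f-\hat\mu\|_{L_2}^2+r_{nm}\|f\|_{\mathcal H}^2$. Comparison with $f=\mu_0$ shows that the minimum is $O_p(r_{nm})$, which gives (3) and (4) for $\tilde\mu$.

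The present proof also reaches cases that the original argument leaves out. That argument is written for a known mean and a uniform design. Its contraction step (Cai and Yuan, 2010, Lemma 10) needs an exponent $b>1/(2\alpha)$ with $\log(1/\lambda)/(nm\lambda^{2b+1/(2\alpha)})\to0$. At the prescribed $\lambda$ this forces $b<1/2$, and hence $\alpha>1$. No such restriction arises below.

## 4 Discussions

The sample covariance function of the unobserved curves is the natural intermediate target. Its squared distance from $C_0$ is of order $1/n$, and by (a) it has bounded norm in $\mathcal G$. It can therefore serve as the regression function. This is why the fourth-moment condition on linear functionals is not needed.

The usual obstacle is the remainder $F\hat C_\lambda$ in identity (10) below. Bounding it by $\|F\|\|\hat C_\lambda\|$ calls for sharp control of the estimator in a strong norm, which leads to contraction or concentration arguments. However, $F$ depends only on the locations. Given the locations, the noise in the estimator with a fixed centering has variance of order at most $1/(n\lambda)$ in every unit direction. Since $\|F\|_{HS}^2$ is essentially of order $\lambda$, the product is of order $1/n$, a term that the rate already contains.

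The proof uses no property of the eigenfunctions of $K$, and it applies unchanged on compact subsets of $\mathbb R^d$. It does rely on the sample paths lying in $\mathcal H$. It does not yield the results of Gupta and Sriperumbudur (2026) for rougher paths, or their sharper logarithmic factors.

## 5 Proofs

The letter $c$ denotes positive constants that do not depend on $n$, $m$ or the law in $\mathcal P$. Conditioning on $X$ or on $T$ means conditioning on all curves or on all locations. We take $n\ge3$ large enough that $\lambda\le1$.

### 5.1 Two centerings of the normal equation

For $f\in\mathcal H$ define

$$\bar G_f=\frac1n\sum_{i=1}^n(X_i-f)\otimes(X_i-f),\qquad G_f=\mathbb E\bar G_f .$$

Since $\|x\otimes x\|=\|x\|^2$, both belong to $\mathcal G$, and

$$\|\bar G_f\|\le\frac2n\sum_i\|X_i\|^2+2\|f\|^2,\qquad \|G_f\|\le2M_0+2\|f\|^2. \tag{5}$$

Given $X$ and $T$, the product $[Y_{ij}-f(T_{ij})][Y_{ik}-f(T_{ik})]$ has mean $\langle\Phi_e,(X_i-f)\otimes(X_i-f)\rangle$. Hence

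$$\mathbb E[b(f)\mid X]=\Sigma\bar G_f,\qquad \mathbb E[b(f)\mid T]=\hat\Sigma G_f. \tag{6}$$

To allow $f$ to depend on the data, we factor it out. In the tensor square of $\mathbb R\oplus\mathcal H$, let

$$Z_e=(Y_{ij},K_{T_{ij}})\otimes(Y_{ik},K_{T_{ik}}),\qquad \theta_f=(1,-f)\otimes(1,-f).$$

Then $\|\theta_f\|=1+\|f\|^2$ and $b(f)=S\theta_f$, where $S=\operatorname{ave}\Phi_eZ_e^*$ does not involve $f$. Define

$$D=\hat\Sigma-\Sigma,\qquad U=S-\mathbb E[S\mid X],\qquad V=S-\mathbb E[S\mid T].$$

By (6),

$$b(f)=\Sigma\bar G_f+U\theta_f=\hat\Sigma G_f+V\theta_f. \tag{7}$$

Every term is continuous in $f$ and $\mathcal H$ is separable. Almost surely, therefore, (7) holds for all $f$ at once, and in particular at $f=\hat\mu$.

### 5.2 Two lemmas

Put $v=\sup_t\mathbb E\big[\{(X(t)+\varepsilon)^2+\kappa\}^2\big]$. Conditions (a) and (b) give $\mathbb EX^4(t)\le c_0\kappa^2M_0^2$, so $v\le c$. Clearly $\|\Phi_e\|^2\le\kappa^2\le v$, and the Cauchy–Schwarz inequality gives $\mathbb E[\|Z_e\|^2\mid T]\le v$.

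**Lemma 3** *Let $B$ be a bounded operator from $\mathcal G$ to a Hilbert space.*

*(i) If $B$ is nonrandom, then $\mathbb E\|BU\|_{HS}^2$ and $\mathbb E\|BD\|_{HS}^2$ are at most $3vN^{-1}\operatorname{tr}(B\Sigma B^*)$.*

*(ii) If $B$ is a function of $T$, then $\mathbb E[\|BV\|_{HS}^2\mid T]\le vn^{-1}\operatorname{tr}(B\hat\Sigma B^*)$.*

*Proof.* (i) Choose in each curve $\lfloor m/2\rfloor$ disjoint ordered pairs of indices. Call the resulting set of $q=n\lfloor m/2\rfloor\ge N/3$ triples a matching. Every triple lies in equally many matchings, so "ave" is the mean of the averages over matchings. Given $X$, the $q$ operators $B\Phi_eZ_e^*$ of one matching are independent, so their variances add. By convexity of the squared norm,

$$\mathbb E\|BU\|_{HS}^2\le\frac1q\mathbb E\big[\|B\Phi_e\|^2\|Z_e\|^2\big]\le\frac vq\mathbb E\|B\Phi_e\|^2=\frac vq\operatorname{tr}(B\Sigma B^*).$$

For $D$, replace $Z_e$ by $\Phi_e$.

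(ii) Write $S=n^{-1}\sum_iS_i$, where $S_i$ is the average of $\Phi_eZ_e^*$ within curve $i$. Given $T$, the $S_i$ are independent. Using this, and then convexity within each curve,

$$\mathbb E[\|BV\|_{HS}^2\mid T]\le\frac1{n^2}\sum_i\mathbb E[\|BS_i\|_{HS}^2\mid T]\le\frac vn\operatorname{ave}\|B\Phi_e\|^2=\frac vn\operatorname{tr}(B\hat\Sigma B^*).\qquad∎$$

Let $J:\mathcal G\to L_2(\mathcal T\times\mathcal T)$ be the inclusion map, and let $R=(\Sigma+\lambda)^{-1}$. The second lemma is deterministic. The eigenvalue sum in it is classical (see Lin, 2000).

**Lemma 4** *We have $\|JR\|^2\le c/\lambda$ and $\operatorname{tr}(JR\Sigma RJ^*)\le c\lambda^{-1/(2\alpha)}(1+\log(1/\lambda))$.*

*Proof.* Since $\langle g,\Sigma g\rangle=\mathbb Eg^2(T_{11},T_{12})\ge p_0^2\|g\|_{L_2}^2$, we have $\Sigma\succeq p_0^2J^*J$. Inversion reverses this order, so

$$\lambda JR^2J^*+JR\Sigma RJ^*=JRJ^*\preceq JJ^*(p_0^2JJ^*+\lambda)^{-1}.$$

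Both terms on the left are positive semidefinite, and $JJ^*$ is the integral operator of $K\otimes K$. With $x=\lambda^{-1/(2\alpha)}\ge1$, the eigenvalues on the right are

$$\frac{\rho_k\rho_l}{p_0^2\rho_k\rho_l+\lambda}\le c\min\Big\{1,\Big(\frac{x}{kl}\Big)^{2\alpha}\Big\}.$$

They are bounded, which proves the first claim. For every $y>0$,

$$\sum_{l\ge1}\min\{1,(y/l)^{2\alpha}\}\le c\min\{y,y^{2\alpha}\}, \tag{8}$$

by comparison with the integral over $(0,\infty)$ and with $\sum_l(y/l)^{2\alpha}$, respectively. Taking $y=x/k$ bounds the trace by

$$c\sum_{k\le x}\frac xk+c\sum_{k>x}\Big(\frac xk\Big)^{2\alpha}\le cx(1+\log x).\qquad∎$$

### 5.3 Proof of Theorem 1

Write $\bar G$, $G$ and $\theta$ for the values of $\bar G_f$, $G_f$ and $\theta_f$ at $f=\hat\mu$. By (4) and (5), all three have norm $O_p(1)$. We pass from moment bounds to $O_p$ bounds by Markov's inequality, which preserves uniformity over $\mathcal P$.

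We first compare $\bar G$ with $C_0$. The function $\bar G_{\mu_0}$ is an average of $n$ independent terms with mean $C_0$, so

$$\mathbb E\|\bar G_{\mu_0}-C_0\|_{L_2}^2\le n^{-1}\mathbb E\|X-\mu_0\|_{L_2}^4\le c/n.$$

With $\delta=\hat\mu-\mu_0$ and $\xi=n^{-1}\sum_iX_i-\mu_0$, we have $\bar G-\bar G_{\mu_0}=\delta\otimes\delta-\delta\otimes\xi-\xi\otimes\delta$. Its $L_2$ norm is $O_p(1)\|\delta\|_{L_2}$. Thus (3) gives

$$\|\bar G-C_0\|_{L_2}^2=O_p(r_{nm}). \tag{9}$$

Next we compare $\hat C_\lambda$ with $\bar G$. By (2) and the first form of (7), $(\Sigma+\lambda)\hat C_\lambda=\Sigma\bar G+U\theta-D\hat C_\lambda$. Applying $JR$ yields

$$J(\hat C_\lambda-\bar G)=-\lambda JR\bar G+JRU\theta-F\hat C_\lambda,\qquad F:=JRD. \tag{10}$$

Let $L=\log N/\log n\ge1$. The choice of $\lambda$ gives $N^{-1}\lambda^{-1/(2\alpha)}(1+\log(1/\lambda))\le cL\lambda$. Lemma 4 and Lemma 3(i) with $B=JR$ therefore show that

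$$\|\lambda JR\|^2\le c\lambda,\qquad \mathbb E\|JRU\|_{HS}^2\le cL\lambda,\qquad \mathbb E\|F\|_{HS}^2\le cL\lambda. \tag{11}$$

Hence the first two terms in (10) have squared $L_2$ norm $O_p(L\lambda)$.

For the last term put $\hat R=(\hat\Sigma+\lambda)^{-1}$, so that $\|\hat R\hat\Sigma\|\le1$ and $\|\hat R\hat\Sigma\hat R\|\le1/\lambda$. By (2) and the second form of (7),

$$F\hat C_\lambda=F\hat R\hat\Sigma G+F\hat RV\theta .$$

The first summand has squared norm at most $\|F\|_{HS}^2\|G\|^2=O_p(L\lambda)$. Because $F\hat R$ is a function of $T$, Lemma 3(ii) applies to the second:

$$\mathbb E\|F\hat RV\|_{HS}^2\le\frac vn\,\mathbb E\operatorname{tr}(F\hat R\hat\Sigma\hat RF^*)\le\frac{v}{n\lambda}\,\mathbb E\|F\|_{HS}^2\le\frac{cL}n .$$

Altogether,

$$\|\hat C_\lambda-\bar G\|_{L_2}^2=O_p\big(L(\lambda+n^{-1})\big). \tag{12}$$

If $N\le n^{4\alpha+2}$, then $L\le4\alpha+2$, and (9) and (12) prove the theorem.

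If $N>n^{4\alpha+2}$, a crude bound on $F\hat C_\lambda$ is enough. The first form of (7) gives $\hat C_\lambda=\hat R\hat\Sigma\bar G+\hat R(U\theta-D\bar G)$. Since $\|\hat R\|\le1/\lambda$ and $\operatorname{tr}\Sigma\le\kappa^2$, Lemma 3(i) with $B=I$ shows that $\|\hat C_\lambda\|^2=O_p(1+N^{-1}\lambda^{-2})$. Then (10) and (11) give

$$\|\hat C_\lambda-\bar G\|_{L_2}^2=O_p\big(L(\lambda+(N\lambda)^{-1})\big).$$

As $2\alpha>1$, both $\lambda$ and $(N\lambda)^{-1}$ are at most $cN^{-1/(2\alpha+1)}$. Also $L\le\log N$. The rate in the last display is thus at most $cN^{-1/(4\alpha+2)}\le c/n$, and (9) again proves the theorem. ∎

## Appendix

### A.1 Proof of Proposition 2

The estimate does not depend on the order of the $N$ observations, so we may list them in an independent, uniformly random order. They then read $Y_a=X_{I_a}(T_a)+\varepsilon_a$ for $1\le a\le N$. Here $(I_a)$ is a uniformly random arrangement of the curve labels, independent of the curves, locations and errors.

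Let $\bar X=n^{-1}\sum_iX_i$, $\Gamma=\bar G_{\bar X}$ and $\eta_a=Y_a-\bar X(T_a)$. The formula for sampling without replacement gives

$$\mathbb E[\eta\eta'\mid X,T]=\sigma_0^2I+\frac N{N-1}\operatorname{diag}\big(\Gamma(T_a,T_a)\big)-\frac1{N-1}\big[\Gamma(T_a,T_{a'})\big]_{a,a'} .$$

The last matrix is positive semidefinite and $\mathbb E\Gamma(t,t)\le\kappa M_0$. Therefore $\mathbb E[\eta\eta'\mid T]\preceq cI$.

Write $\langle y,z\rangle_N=N^{-1}\sum_ay_az_a$, identifying a function with its values at the design points. Let $s(y)\in\mathcal H$ be the fit to a response vector $y$, and let $Hy$ be its vector of fitted values. Both maps are linear and are determined by $T$. With $Q(\cdot,\cdot)$ the bilinear form of $Q$, the normal equation gives

$$\langle y,Hz\rangle_N=\langle Hy,Hz\rangle_N+\nu Q(s(y),s(z)).$$

Thus $H$ is symmetric, $0\preceq H\preceq I$, and $\nu Q(s(y))\le\langle y,Hy\rangle_N$. Also $Q(s(\bar X))\le Q(\bar X)$, because $\bar X$ fits its own values exactly. Since $\hat\mu=s(\bar X)+s(\eta)$,

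$$\mathbb EQ(\hat\mu)\le2\mathbb EQ(\bar X)+\frac2\nu\mathbb E\langle\eta,H\eta\rangle_N\le c+\frac{c\,\mathbb E\operatorname{tr}H}{N\nu}.$$

In view of the lower bound on $\nu$, it suffices to show that

$$\mathbb E\operatorname{tr}H\le c\,(1+\nu^{-1/(2\alpha)}). \tag{13}$$

In case (i) we use a partition in the manner of Birman and Solomyak (1967). For an integer $k\ge1$, cut $[0,1]$ at the multiples of $1/k$ and at the empirical quantiles of orders $1/k,\dots,(k-1)/k$. There are at most $2k$ cut points. Each open interval $\Delta$ between consecutive ones has length and empirical mass at most $1/k$.

Suppose that $g,g',\dots,g^{(\alpha-1)}$ vanish at every cut point, which imposes at most $2\alpha k$ linear constraints. Taylor's formula and the Cauchy–Schwarz inequality give $\sup_\Delta g^2\le k^{1-2\alpha}\int_\Delta(g^{(\alpha)})^2$. Summing over the intervals yields $\|g\|_N^2\le k^{-2\alpha}Q(g)$.

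Let $h_1\ge h_2\ge\cdots$ be the eigenvalues of $H$, and suppose that $l>2\alpha k$ and $h_l>0$. The span of the first $l$ eigenvectors contains some $y\ne0$ for which $s(y)$ meets the constraints. For this $y$,

$$0<h_l\langle y,Hy\rangle_N\le\|Hy\|_N^2\le k^{-2\alpha}Q(s(y))\le k^{-2\alpha}\nu^{-1}\langle y,Hy\rangle_N .$$

Hence $h_l\le\min\{1,k^{-2\alpha}/\nu\}$ whenever $l>2\alpha k$. Summing in blocks of $2\alpha$ indices and using (8) proves (13).

In case (ii), $\operatorname{tr}H=\operatorname{tr}[A(A+\nu)^{-1}]$ with $A=N^{-1}\sum_aK_{T_a}K_{T_a}^*$. The operator in brackets is dominated both by $I$ and by $A/\nu$. Compute its trace in the orthonormal system $u_k=\rho_k^{1/2}\varphi_k$ of $\mathcal H$, where the $\varphi_k$ are the eigenfunctions of $K$ with $\rho_k>0$. Any functions needed to complete this to a basis vanish almost everywhere and almost surely contribute nothing. Since $\mathbb E\langle u_k,Au_k\rangle=\mathbb Eu_k^2(T_1)\le c\rho_k$, we obtain $\mathbb E\operatorname{tr}H\le\sum_k\min\{1,c\rho_k/\nu\}$. Again (8) proves (13).

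Finally, $\|g\|_{\mathcal H}^2\le c(\|g\|_{L_2}^2+Q(g))$ in both cases. In case (i) this is the usual equivalence of Sobolev norms. So (3) and the bound on $\mathbb EQ(\hat\mu)$ imply (4). ∎
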